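\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\tsp}{\mathrm{tsp}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\crd}{\mathrm{cr}}

\title{A $5/4$ Bound for Graphic $s$--$t$ Path TSP\\ on Simple $2$-Connected $4$-Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that any two distinct vertices of a simple $2$-connected $4$-regular graph on $n$ vertices are joined by a spanning walk of length at most $\lfloor 5n/4\rfloor$. More generally, for a simple $2$-connected graph of maximum degree at most $4$ with $n_i$ vertices of degree $i$, the bound is $\lfloor(10n+4n_2+n_3)/8\rfloor$. Infinitely many non-regular graphs attain it up to an additive $2$. This answers a question of Hwang, who proved a bound of this kind for subcubic graphs.

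It also follows that the subtour relaxation has integrality gap at most $5/4$ on simple connected $4$-regular graphs. The earlier bounds were $4/3$, and $13/10$ under $4$-connectivity. For $s$-$t$ walks in simple $2$-connected $4$-regular graphs, we show that the best coefficient is at least $6/5$. Our upper bounds are existence results, and we do not claim a polynomial-time algorithm.
\end{abstract}

\section{Introduction}

Given a connected unweighted graph $G$ on $n$ vertices and two distinct vertices $s,t$, the graphic $s$-$t$ \emph{path TSP} asks for a shortest walk from $s$ to $t$ through all vertices. We write $\OPT(G,s,t)$ for its length and $\tsp(G)$ for the length of a shortest closed spanning walk. The number of vertices of degree $i$ is $n_i(G)$.

\paragraph*{The Subcubic Theorems.}
Wigal, Yoo, and Yu (WYY)~\cite{WYY} proved that $\tsp(G)\le(5n+n_2(G))/4-1$ for simple $2$-connected graphs of maximum degree at most $3$, as conjectured by Dvo\v{r}\'ak, Kr\'al', and Mohar~\cite{DKM}. Hwang~\cite{Hwang} deduced that $\OPT(G,s,t)\le\lfloor(5n+n_2(G))/4\rfloor$ on the same class, and asked whether a theorem of this kind exists in maximum degree $4$. The WYY proof uses the fact that an even subgraph of a subcubic graph consists of disjoint cycles and isolated vertices, which fails in degree $4$.

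\paragraph*{Our Result.}
We answer the question, with the coefficient $5/4$ on the vertices of degree $4$.

\begin{theorem}[Walk length in maximum degree $4$]\label{thm:main}
Let $G$ be a simple $2$-connected graph of maximum degree at most $4$ on $n\ge3$ vertices, and let $s,t\in V(G)$ be distinct. Then
\[
\OPT(G,s,t)\le\Bigl\lfloor\frac{5n}{4}+\frac{n_2(G)}{2}+\frac{n_3(G)}{8}\Bigr\rfloor .
\]
In particular, $\OPT(G,s,t)\le\lfloor5n/4\rfloor$ if $G$ is $4$-regular.
\end{theorem}

The proof does not invoke the subcubic theorems. It does not replace them either, since Hwang's bound is stronger when no vertex has degree $4$.

\paragraph*{Related Work.}
Refining the method of M\"omke and Svensson~\cite{MS}, Newman~\cite{New} obtained tours of length at most $4n/3$ in graphs of maximum degree $4$ whose subtour relaxation has value $n$. This gives the ratio $4/3$ for $4$-regular graphs with that property. Gupta, Sohrabi, and Tun\c{c}el~\cite{GST} improved the length to $13n/10$ for simple $4$-connected $4$-regular graphs. For $s$-$t$ walks in arbitrary graphs, Seb\H{o} and Vygen~\cite{SV} proved the ratio $3/2$ against the LP. We know of no earlier fixed-endpoint bound designed for degree $4$. Feige, Ravi, and Singh~\cite{FRS} treat tours in $d$-regular graphs for large $d$.

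\paragraph*{Proof Idea.}
Give the vertices of degree $2,3,4$ budgets $6,3,2$, and charge $8$ for every step beyond the $n-1$ that any spanning walk needs. We grow the walk from its open ends. At each step we average over using and avoiding an edge. The possible outcomes are even and congruent modulo $8$, so small losses in the average are recovered by rounding.

From WYY we take the idea of bounding the sum of the two outcomes for a piece attached by two edges, and of treating theta-shaped pieces separately. Degree $4$ brings two further difficulties. The walk may pass through a vertex twice, so the number of open ends can grow without bound. Also, two pieces may share a vertex, so they cannot be solved independently. Most of the work is to keep, despite this, the additive surplus that pays for connecting a piece which the walk has bypassed.

\begin{theorem}[Lower bounds]\label{thm:lower}
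\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Infinitely many triples $(G,s,t)$ as in Theorem~\ref{thm:main}, with $n_3(G)=2$ and $n_4(G)=n_2(G)-3$, attain its bound up to an additive $2$. So neither of the coefficients $5/4$ and $1/2$ can be lowered while the other is kept.
\item Infinitely many simple $2$-connected $4$-regular graphs have vertices $s,t$ with $\OPT(G,s,t)\ge6n/5-3$.
\end{enumerate}
\end{theorem}

\paragraph*{An Integrality-Gap Window.}
Let $\LP(G)$ be the value of the subtour relaxation. Let $\Gamma_4$ be the asymptotic path Held--Karp gap on simple $2$-connected $4$-regular graphs, defined in Section~\ref{sec:gap}.

\begin{theorem}[Gaps on $4$-regular graphs]\label{thm:gap}
We have $6/5\le\Gamma_4\le5/4$. Moreover, $\tsp(G)\le\frac54\LP(G)$ for every simple connected $4$-regular graph $G$, and $\tsp(G)\le5n/4$ if $G$ is also $2$-connected.
\end{theorem}

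\section{Preliminaries}\label{sec:prelim}

Graphs are simple unless we say otherwise. A $2$-connected graph is $2$-vertex-connected and has at least three vertices. By Euler's theorem, $\OPT(G,s,t)$ is the least size of a connected spanning multigraph, made of copies of edges of $G$, whose odd-degree vertices are $s$ and $t$.

The subtour relaxation is
\[
\LP(G)=\min\{x(E(G)) : x\ge0,\ x(\delta(U))\ge2\text{ for all }\emptyset\ne U\subsetneq V(G)\}.
\]
The path relaxation $\LP(G,s,t)$ has a nonnegative variable for each pair of vertices, with their distance as its cost. It prescribes degree $1$ at $s,t$ and degree $2$ elsewhere. Cuts separating $s$ from $t$ must have value at least $1$, and all other cuts at least $2$. The degree equations give $\LP(G,s,t)\ge n-1$.

Let $H$ be $2$-connected with maximum degree at most $4$. A \emph{hub} is a vertex of degree $4$, and a \emph{branch vertex} is one of degree at least $3$. A \emph{thread} is a path between branch vertices whose inner vertices have degree $2$. We write $H-S$ for the result of deleting the edges and inner vertices of a thread $S$, and call $S$ \emph{removable} if $H-S$ is $2$-connected. A \emph{$\theta$-graph} consists of three threads with the same ends.

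For an edge $e$, the block tree of $H-e$ is a path. Thus $H$ is a cyclic sequence of \emph{elements}, called the \emph{ring} at $e$. The elements are the maximal $2$-connected subgraphs of $H-e$, called its \emph{blocks}, and the remaining vertices, called \emph{singles}. Singles have degree $2$. Consecutive elements are either joined by an edge, called a \emph{link}, or are blocks sharing a hub, called a \emph{joint}. The edge $e$ is a link. Each block meets the rest of the ring in two distinct vertices, its \emph{attachments}.

A block without joints is \emph{lone}. A \emph{string} is a maximal sequence of two or more blocks connected by joints, and its first and last blocks are its \emph{ends}. The ring at a vertex $v$ of degree $2$ is the ring at either of its edges. Its singles are the vertices of degree $2$ that lie on every cycle through $v$. A thread is removable exactly when the ring at one of its edges has just one block.

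\section{The Walk-Length Theorem}\label{sec:main}

\subsection{Instances and Their Values}

Let $p,q$ be even integers with $p\equiv q\pmod8$. The \emph{credit} of the pair $(p,q)$ is $c=(p+q)/2$. It is even, and $c\equiv p\pmod4$. The pair is \emph{admissible} if
\begin{equation}\label{eq:adm}
p\ge2,\qquad c\ge0,\qquad p+c\ge8,\qquad\text{and}\qquad c=0\ \text{only if}\ 8\mid p .
\end{equation}
Sums of admissible pairs are admissible.

An \emph{instance} is a $2$-connected graph of maximum degree at most $4$ in which each vertex of degree $2$ is a \emph{head} or a \emph{bead}. The number of heads is even, and each bead carries an admissible pair. Heads represent open ends of a partial walk, and beads represent pieces already analysed. A bead with pair $(6,-2)$ is \emph{light}. It has credit $2$ and represents an ordinary vertex of degree $2$.

A \emph{pole} is defined in the same way, except that two distinct vertices, its \emph{ports}, carry one half-edge each, and the number of heads may be odd. Half-edges count towards degrees, so ports have degree $3$ or $4$. Rings of a pole are those of its graph without the half-edges.

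A \emph{join} of an instance or pole is a set $J$ of edges and half-edges whose odd-degree vertices are exactly the heads. A vertex is \emph{covered} if its degree in $J$ is positive. A component of $J$ is \emph{loose} if it has an edge but contains no head and no half-edge of $J$. The value $\val(J)$ is the sum of the following vertex values, minus $16$ for each loose component. Heads have value $0$.
\begin{center}
\begin{tabular}{lccc}
\toprule
degree in $J$ & $0$ & $2$ & $4$\\
\midrule
bead with pair $(p,q)$ & $q$ & $p$ & \\
vertex of degree $3$ & $-5$ & $3$ & \\
hub & $-6$ & $2$ & $-6$\\
\bottomrule
\end{tabular}
\end{center}
For an instance $H$, let $\val(H)$ be the largest value of a join. The number of vertices of degree $3$ is even. Hence \emph{all joins of a given instance or pole have even values, and these values are congruent modulo $8$}.

The pair of a path is the sum of the pairs of its inner beads, or $(0,0)$ if it has none. Its credit is the credit of this pair. The path is \emph{odd} or \emph{even} according to its number of heads. A join has two possible traces on a thread. They are complementary, so on average the beads contribute the credit of the thread.

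\begin{lemma}[From joins to walks]\label{lem:walk}
Let $H$ be an instance on $N$ vertices with $\ell$ beads, all light, and put $w(H)=6\ell+3n_3(H)+2n_4(H)$. If $H$ has exactly two heads, they are joined by a spanning walk of length at most $N-1+(w(H)-\val(H))/8$. If $H$ has no head, then $\tsp(H)\le N-2+(w(H)-\val(H))/8$.
\end{lemma}

\begin{proof}
Let an optimal join $J$ have $d_i$ vertices of degree $i$ and $\kappa$ loose components. Then $w(H)-\val(H)=8(d_0+d_4+2\kappa)$. With two heads, $J$ has $N-1-d_0+d_4$ edges and $1+d_0+\kappa$ components. With none, it has $N-d_0+d_4$ edges and $d_0+\kappa$ components. Connect the components by a tree of doubled edges.
\end{proof}

\subsection{Poles and Their States}

Let $X$ be a pole with ports $x,y$, of which $k(X)$ are hubs. A \emph{state} is a set $\sigma\subseteq\{x,y\}$ whose size has the parity of the number of heads. There are two states $\sigma,\sigma'$, and they are complementary. Let $V_\sigma(X)$ be the largest value of a join that uses exactly the half-edges at $\sigma$. The \emph{credit} of $X$ is the even integer
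\[
\crd(X)=\tfrac12\bigl(V_\sigma(X)+V_{\sigma'}(X)\bigr).
\]
We often round an odd lower bound on a value or a credit up by one. For a headless pole we write $P(X)=V_{\{x,y\}}(X)$ and $Q(X)=V_\emptyset(X)$.

To \emph{activate} a vertex of degree $2$ is to make it a head. To activate a vertex of degree $3$ is to subdivide each of its edges by a new head. A vertex of degree $3$ adjacent to three heads is a \emph{claw}. To \emph{mark} a port of degree $3$ is to subdivide its two edges by new heads.

Define the instance $X_\sigma$ by deleting the half-edges and activating the ports in $\sigma$. A port outside $\sigma$ that now has degree $2$ becomes a light bead. We omit braces in subscripts, as in $X_{xy}$. The \emph{shift} of a port is $-1$ if it is a hub. For a port of degree $3$, the shift is $+3$ if it lies in $\sigma$ and $-3$ otherwise.

\begin{lemma}[Shifts and marks]\label{lem:shift}
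\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $V_\sigma(X)$ equals $\val(X_\sigma)$ plus the shifts of the two ports. Hence
\begin{equation}\label{eq:cr}
\crd(X)=\tfrac12\bigl(\val(X_\sigma)+\val(X_{\sigma'})\bigr)-k(X).
\end{equation}
\item If $X'$ arises from a headless pole $X$ by marking one port, then $V_{xy}(X')=P(X)$ and $\crd(X')\ge\crd(X)+4$.
\end{enumerate}
\end{lemma}

\begin{proof}
When an edge at a port is subdivided by a head, use its far half if the edge was in the join, and its near half otherwise.

(a) A hub in $\sigma$ with degree $2$ or $4$ in the join becomes a claw with degree $2$ or $0$. Its value rises by $1$ in both cases. The other shifts are read from the table. The loose components do not change.

(b) If the half-edges are used, nothing changes. Suppose they are not. An uncovered port becomes covered, which gains $8$. A covered port becomes uncovered, which loses $8$, but its component is no longer loose, which gains $16$.
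\end{proof}

A \emph{two-source instance} arises from a simple headless instance by activating two vertices, its \emph{sources}. A \emph{one-source pole} arises from a simple headless pole by activating one non-port vertex or by marking one port. Three consecutive heads act on joins exactly as one head does.

An instance with heads is a \emph{necklace} if every cycle through a head contains all heads. Equivalently, all heads are singles of one ring. An instance with a claw is never a necklace.

\subsection{The Ring Inequality}

We regard each block of a ring as a pole, with one half-edge at each attachment. A joint is then a port of degree $3$ in both of its blocks. The \emph{versions} of a block are the poles obtained by marking a subset of its joints, and its \emph{mean credit} is their average credit. The credit of a string is the sum of the mean credits of its blocks, minus $4$ for each joint. A ring is \emph{broken} if some element contains an odd number of heads. The ring at a head is broken.

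\begin{lemma}[Ring inequality]\label{lem:ring}
For a broken ring of an instance $H$, the value $\val(H)$ is at least the total credit of its single beads, lone blocks, and strings. If there is no joint, parity allows two complementary sets of links. For either set, $\val(H)$ is at least the sum of the corresponding values of the single beads and the values $V_\sigma$ of the blocks.
\end{lemma}

\begin{proof}
Say that an edge set crosses a link oddly if it contains the link. Say that it crosses a joint oddly if it contains exactly one of the two edges on either side. A loose component of a join has even degrees, so it crosses all links and joints with the same parity. If that parity were odd, the join itself would cross all of them oddly, which is impossible in a broken ring. Thus loose components use no link and cross every joint evenly.

If there is no joint, glue optimal joins of the blocks along either set of links. Each loose component of the result is loose in a block. This proves the second statement, and averaging proves the first.

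Now let $z$ be a joint of blocks $X,Y$. Form $H'$ by splitting $z$ into adjacent vertices $z_X,z_Y$ of degree $3$ and marking $z_X$ in $X$. We claim that $\val(H)\ge\val(H')-4$. A join $J'$ of $H'$ defines a join $J$ of $H$ by reading the far halves of the subdivided edges. Suppose $J$ has $i$ edges of $X$ and $j$ edges of $Y$ at $z$. The values are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$(i,j)$ & $(1,1)$ & $(0,0)$ & $(0,2)$ & $(2,2)$ & $(2,0)$\\
\midrule
$z_X$ and $z_Y$ in $J'$ & $6$ & $-2$ & $6$ & $-2$ & $-10$\\
$z$ in $J$ & $2$ & $-6$ & $2$ & $-6$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
Loose components of $J$ that avoid $z$ are loose in $J'$. If one contains $z$ and $j=2$, its part on the side of $Y$ is a loose component of $J'$. So $J$ can have an additional loose component only in the last column, where $2-16=-10-4$. This proves the claim.

Split all joints in this way, choosing the marked side of each independently and uniformly. Apply the case without joints and take the expectation.
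\end{proof}

\begin{lemma}[Cycles and $\theta$-graphs]\label{lem:cycle}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Let $X$ be a pole with a head whose graph is a cycle. Then $\crd(X)$ is at least $2$ plus the credits of the two arcs between the ports. It is at least $6$ if an arc is even with credit $0$. In particular, it is at least $4$ if an arc is even.
\item Let $H$ be a $\theta$-graph with heads that is not a necklace. Then $\val(H)\ge4$. Moreover, $\val(H)\ge6$ if some thread is even and either it has credit $0$ or another thread has positive credit.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The traces on the arcs give four joins, two in each state, and none has a loose component. Each port is covered in three of them and each bead in two. Averaging gives the first bound. Suppose one arc is even with credit $0$. Fix its trace and average over the traces of the other arc, which give both states. If both end edges of the fixed arc are used, the average is at least $6+z$, where $z$ is the value of its beads. For its other trace the average is at least $-2-z$. Since $8\mid z$, one of these is at least $6$.

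(b) At least two threads contain heads. Given any thread, we can therefore delete a different thread with a head so that the remaining cycle has a head. Apply (a) and Lemma~\ref{lem:ring}, and note that some thread is even.
\end{proof}

\subsection{Replacing Headless Pieces by Beads}

A proper induced $2$-connected subgraph $Y$ of an instance or pole is \emph{reducible} if it has no head, exactly two of its vertices $y_1,y_2$ meet edges or half-edges leaving $Y$, and at most three edges and half-edges leave it. Regard $Y$ as a pole with ports $y_1,y_2$. To \emph{reduce} it, proceed as follows.
\begin{itemize}[nosep]
\item If two edges leave $Y$, contract $Y$ to a bead with pair $(P(Y),Q(Y))$.
\item Otherwise two of the three leave at one vertex, say $y_1$. Contract $Y-y_1$ to a bead with pair $(P(Y)-4,Q(Y)+4)$, and keep one edge from this bead to $y_1$.
\end{itemize}
Lemma~\ref{lem:tools}(a) will show that these pairs are admissible. The result is simple and $2$-connected, with one exception: a headless instance consisting of $Y$ and one bead becomes a cycle of length two. Joins and values make sense there too.

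\begin{lemma}[Reduction]\label{lem:reduce}
A reduction does not increase $\val(H)$ for an instance, or $V_\sigma(X)$ for a pole.
\end{lemma}

\begin{proof}
Extend a join of the smaller graph by an optimal join of $Y$, taken in state $\{y_1,y_2\}$ if the bead is covered and in state $\emptyset$ otherwise. For the first kind of reduction, the value is preserved.

For the second kind, two copies of $y_1$ of degree $3$ merge into a hub. If the bead is covered, their value $3+3$ becomes $2$, a change of $-4$. Suppose it is uncovered. If at most one copy is covered, the change is $+4$. If both are, the vertex values drop by $12$, but a loose component of $Y$ merges with another component, so the change is again $+4$. The new pair accounts for these changes.
\end{proof}

An instance or pole without reducible subgraphs is \emph{reduced}. We use the following direct consequences of the definitions.
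\begin{itemize}[nosep]
\item Reduction preserves the nonempty sets of heads that occur as the heads of a cycle. It also preserves two-source instances and one-source poles. A reducible subgraph contains no claw and no port of degree $3$.
\item In a ring of a reduced instance with at least two elements, every lone block and every end of a string contains a head. In a reduced pole, it contains a head or a port. So if only one block contains such vertices, it is the only block. A reduced necklace is a cycle.
\item The blocks of a reduced instance are reduced poles. If $X$ is a reduced pole, every reducible subgraph of $X_\sigma$ contains a port outside $\sigma$.
\end{itemize}

\begin{lemma}[Necklace states]\label{lem:neck}
Let $X$ be a reduced pole with a head that is not a cycle, and let $X_\sigma$ be a necklace. Then the blocks of the ring of $X$ at a head contain no head and no port in $\sigma$, and one of the following holds.
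\begin{itemize}[nosep]
\item[$(\alpha)$] There is one block. It contains one port, which is not an attachment, and the other port is a single.
\item[$(\beta)$] The ports lie in different blocks. These are two lone blocks or the two ends of one string.
\item[$(\gamma)$] There is one block, and it contains both ports.
\end{itemize}
\end{lemma}

\begin{proof}
No hub lies in $\sigma$, and all heads of $X_\sigma$ are singles. There is a block, and each lone block or end of a string contains a port. This leaves the three cases. In $(\alpha)$, the block would be reducible if its port were an attachment.
\end{proof}

\subsection{The Value Bounds}

For a headless pole $X$ with ports $x,y$, put $\tau(X)=\val(X_{xy})-2k(X)$. Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:tau}
P(X)=\tau(X)+6-2k(X),\qquad 2\,\crd(X)=\tau(X)+\val(X_\emptyset).
\end{equation}

\begin{theorem}[Value bounds]\label{thm:values}
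Poles and instances have the following properties.
\begin{itemize}[leftmargin=3em]
\item[\textup{(P1)}] A headless pole has $\tau\ge0$, $\crd\ge0$, and $\tau+\crd\ge6$. If $\crd=0$, then $k=2$ and $P=8$. If $k=1$, then $\tau\ge4$ and $\tau+\crd\ge8$.
\item[\textup{(P2)}] A one-source pole has $\crd\ge6$.
\item[\textup{(P3)}] A reduced pole that has a head and is not a cycle has $\crd\ge4$.
\item[\textup{(I1)}] A headless instance has $\val\ge4r-12$ if it has a ring with $r\ge2$ elements. It has $\val\ge-6$ if it has a vertex of degree $3$.
\item[\textup{(I2)}] An instance with heads that is not a necklace has $\val\ge4$.
\item[\textup{(I3)}] A reduced instance with a claw has $\val\ge6$, provided it has a hub or more than four branch vertices.
\item[\textup{(I4)}] A two-source instance that is not a necklace has $\val\ge6$. If its sources are $u,v$ and $u$ is a claw, then $\val\ge8$ in each of the following cases.
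\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $v$ is a claw, and deleting $u$ and $v$ leaves at most two components.
\item $v$ is a head, and $u$ is not an attachment in the ring at $v$.
\item $v$ is a head on a removable thread at $u$, and $\delta\ge0$. Here $\delta$ is the value of the beads of this thread when those between $u$ and $v$ are uncovered and the others are covered.
\end{enumerate}
\end{itemize}
\end{theorem}

The \emph{rank} of an instance is $|E|-|V|+1$, and the rank of a pole is $|E|-|V|+2$, where $E$ excludes half-edges. Passing from $X$ to $X_\sigma$ lowers the rank, and so does a reduction. A block of a ring has rank at most that of the instance, with equality only if it is the only block. We prove Theorem~\ref{thm:values} by induction on the rank. The next lemma collects what the induction hypothesis provides.

\begin{lemma}\label{lem:tools}
Suppose that \textup{(P1)--(P3)} hold up to rank $\mu$.
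\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Reducing a subgraph whose pole has rank at most $\mu$ gives an admissible pair. Poles of rank at most $\mu$ have credit at least $0$, and at least $2$ if they have a head.
\item In a string whose blocks have rank at most $\mu$, each block has mean credit at least $4$, and each one-source end has mean credit at least $5$. So the string has credit at least $4$ plus its number of one-source ends.
\item Let $H$ be an instance of rank at most $\mu$, and let $c_0$ be the total credit of the single beads in the ring at a head. Then $\val(H)\ge c_0$. If $H$ is reduced and is neither a necklace nor a $\theta$-graph, then $\val(H)\ge c_0+4$.
\item Let $X$ be a pole of rank at most $\mu+1$. If $X_\sigma$ has a reducible subgraph containing exactly one port, then $\val(X_{\sigma'})\ge6$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The new pair has credit $\crd(Y)$. By \eqref{eq:tau}, its first entry is at least $\tau(Y)+2$, except in a reduction of the second kind with $k(Y)=1$, where it is $\tau(Y)$. A reduction of the second kind always has $k(Y)\le1$. Now (P1) gives \eqref{eq:adm}. For a pole with a head, reduce it and apply (P3) or Lemma~\ref{lem:cycle}(a).

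(b) If a block with a joint is headless, half of its versions have exactly one mark and so have credit at least $6$. The others have credit at least $2$, by (P1) and (a).

If the block has a head, reduce it. The same reductions apply to all its versions. If the result is not a cycle, (P3) applies to each version. If it is a cycle with an arc of positive credit, each version has credit at least $4$ by Lemma~\ref{lem:cycle}(a). Otherwise a fixed arc has credit $0$ and is even in half of the versions, so the mean is at least $(6+2)/2$.

A one-source end has credit at least $6$ when unmarked. If it reduces to a cycle, that cycle has an odd arc, which marking makes even. So the marked version always has credit at least $4$.

(c) The first bound follows from (a), (b), and Lemma~\ref{lem:ring}. For the second, a ring with one block is covered by (P3). A ring with several blocks has a string or two lone blocks with heads.

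(d) In $X_{\sigma'}$ the port is activated, and the subgraph becomes a one-source block with at most one joint. Its ring is broken: either the block has one or three heads, or the port is an attachment and its third head is a single. By (P2), (a), and (b), the value is at least $5$, hence at least $6$.
\end{proof}

Fix $\mu\ge1$ and assume Theorem~\ref{thm:values} for all smaller ranks. At rank $\mu$ we prove, in this order, (P1), (P2), a weak form of (P3), (I1), (I2), the full (P3), (I3), and (I4). There are no poles of rank $1$, so no separate base case is needed.

\subsection{The Induction Step for Poles}

\begin{proof}[Proof of \textup{(P1)}]
Let $X$ have ports $x,y$. By (I1), $\val(X_\emptyset)\ge-6$. If $k\le1$, then $X_\emptyset$ has a bead and $\val(X_\emptyset)\ge-4$.

\smallskip\noindent\emph{Case $k=0$.}
If $X_{xy}$ is not a necklace, then $\tau\ge6$ by (I4), and \eqref{eq:tau} gives $\crd\ge2$. Otherwise $X$ reduces to a cycle. Let its arcs have pairs $(p_i,q_i)$ and credits $c_i$. Using one arc, or the whole cycle, gives
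\[
\tau\ge\max(p_1+q_2,\,p_2+q_1)\ge c_1+c_2,\qquad 2\,\crd\ge\tau+p_1+p_2-4 .
\]
If both arcs have beads, then $2\,\crd\ge12$ by \eqref{eq:adm}. Otherwise exactly one does, say the first. Then $\tau\ge\max(p_1,q_1)$ and $3p_1+q_1\ge16$, so $\tau\ge4$ and $\tau+p_1\ge8$. Hence $\crd\ge2$.

\smallskip\noindent\emph{Case $k=1$.}
By (I4), $\tau\ge4$. If $\tau\ge6$, then $\crd\ge2$ as before. Let $\tau=4$, and consider the ring at the port of degree $3$. If it had only two elements, then (I4)(ii), or (I4)(iii) with $\delta=0$, would give $\tau\ge6$. So it has at least three, and $\val(X_\emptyset)\ge0$ by (I1). Thus $\crd>0$. As $\crd\equiv P=8\pmod4$, we get $\crd\ge4$.

\smallskip\noindent\emph{Case $k=2$.}
If (I4)(i) applies to $X_{xy}$, then $\tau\ge4$, $P\ge6$, and $Q\ge-8$. The credit is even, so $\crd\ge0$. If $\crd=0$, then $P\le8$ and $4\mid P$, so $P=8$ and $\tau=6$. All the claims follow.

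Otherwise each component of $X_{xy}-\{x,y\}$ is attached to each port by one edge. Reducing inside these components turns $X$ into a $\theta$-graph. Its threads have pairs $(p_i,q_i)$ and credits $c_i$, and at most one has no bead. Using one, three, or two threads gives, for $\{i,j,l\}=\{1,2,3\}$,
\[
P\ge4+p_i+q_j+q_l,\qquad P\ge p_1+p_2+p_3-12,\qquad Q\ge p_i+p_j+q_l-12 .
\]
If the third thread has no bead, then $P\ge4+c_1+c_2$ and $Q\ge p_1+p_2-12$. So $\tau\ge2$ and $\crd\ge4$.

If all three have beads, put $p=\sum p_i$ and $q=\sum q_i$. Then $3p+q\ge48$ and $p+q\ge0$, so $2p+q\ge24$. Averaging the displayed bounds gives $P\ge(2p+q)/3-4$ and $Q\ge(2p+q)/3-12$. If $2p+q>24$, then $P\ge6$ and $Q\ge-2$. If $2p+q=24$, then $p=24$, so $P\ge12$ and $Q\ge-4$. In both cases $\tau\ge4$ and $\crd\ge2$.
\end{proof}

From now on all reductions at rank $\mu$ give admissible pairs, since that part of Lemma~\ref{lem:tools}(a) uses only (P1). The next statement plays the role of \cite[Lemma~3.2]{WYY}.

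\begin{proof}[Proof of \textup{(P2)}]
If the source is a marked port, use (P1) and Lemma~\ref{lem:shift}(b). Otherwise let $v$ be the source and $x,y$ the ports. We may assume that $X$ is reduced. Both $X_x$ and $X_y$ are two-source instances.

Suppose first that $X_x$, say, is a necklace, so $v$ is a head. If $X$ is a cycle, use its headless arc in both states. Both ports are then covered, and averaging on the other arc gives $\crd(X)\ge6$.

If $X$ is not a cycle, Lemma~\ref{lem:neck}$(\alpha)$ holds, with $y$ in the block $Y$. Let $M$ be the path of the ring from $x$ to $Y$ that avoids $v$. Let it end at the attachment $y_1$, and let $y_2$ be the other attachment. Let $Y'$ be the pole on $Y$ with ports $y,y_2$ and with $y_1$ activated. Each join of $Y'$ extends to a join of $X$ containing $M$, without new loose components. The value of $y_1$ shifts by at least $-1$, and $x$ contributes $3$. The two states of $Y'$ give the two states of $X$, with complementary traces on the path from $y_2$ through $v$ to $x$. By induction, $\crd(X)\ge\crd(Y')+2\ge8$.

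Now suppose that neither state gives a necklace. Both values are at least $6$ by (I4). By \eqref{eq:cr} we are done unless $k=2$ and both values equal $6$. Assume this.

If $v$ is a claw, (I4)(i) fails for $X_x$. The two components of $X_x-\{v,x\}$ that avoid $y$ then give a cycle through $v$ avoiding $y$. So (I4)(i) holds for $X_y$, a contradiction.

If $v$ is a head, then $x$ and $y$ are attachments in the ring at $v$, by (I4)(ii). If they lie in one block, it is the only block. The numbers $\delta$ for the two states then sum to twice the credit of the thread through $v$. So (I4)(iii) applies to one state, a contradiction. If $x$ and $y$ lie in different blocks, reduce all blocks of this ring of $X_y$ except that of $y$. The block of $x$ has a port of degree $3$, so its bead has credit at least $2$. The remaining block is one-source, and $\val(X_y)\ge2+6$, again a contradiction.
\end{proof}

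\begin{lemma}[Weak form of (P3)]\label{lem:weak}
Let $X$ be a reduced pole of rank $\mu$ that has a head and is not a cycle. Then $\crd(X)\ge4$, unless $k(X)=2$ and $\val(X_\sigma)=\val(X_{\sigma'})=4$.
\end{lemma}

\begin{proof}
If both values are at least $4$, this follows from \eqref{eq:cr}. So let $\val(X_\sigma)\le2$. By (I2), $X_\sigma$ is a necklace. We show that $\crd(X)\ge3$ in each case of Lemma~\ref{lem:neck}, using Lemmas~\ref{lem:ring} and~\ref{lem:tools}.

In case $(\alpha)$, the block is one-source in $X_{\sigma'}$. The other port is a single light bead in one of the two states. So the two values sum to at least $6+2$, while $k(X)\le1$.

In case $(\beta)$, there is no string, since a string would give $\val(X_\sigma)\ge4$. Both lone blocks are one-source in $X_{\sigma'}$, so the two values sum to at least $12$.

In case $(\gamma)$, we have $\sigma=\emptyset$. Let $Y$ be the block in $X_\emptyset$ and $Z$ the even thread that completes the ring. Since $\crd(Y)\le\val(X_\emptyset)$, (P1) gives $\tau(Y)\ge4$, and $\tau(Y)\ge6$ if $\val(X_\emptyset)=0$. In $X_\emptyset$, take the trace on $Z$ that uses both end edges. In $X_{xy}$, take the complementary trace, and let $Y'$ be the instance given by the resulting state of the block.

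At an attachment that is not a port of $X$, the two shifts sum to $-2$ for a hub and to $0$ otherwise. At an attachment that is a port of $X$, the new head reverses the trace, and both shifts are $+3$. If $j$ attachments are ports, we obtain
\[
\val(X_\emptyset)+\val(X_{xy})\ge\tau(Y)+\val(Y')+6j,\qquad\val(Y')\ge0 .
\]
Let $k(X)\ge1$. Then either $j\ge1$, or $Y'$ is a two-source instance with a claw and $\val(Y')\ge6$. So the sum is at least $10$. Let $k(X)=0$. If $\val(X_\emptyset)=0$, the sum is at least $\tau(Y)\ge6$. Otherwise it is at least $2+4$, because $X_{xy}$ has a head inside the block and is not a necklace.
\end{proof}

\subsection{The Induction Step for Instances}

\begin{proof}[Proof of \textup{(I1)}]
Reduce the blocks of the ring one at a time, always choosing one with at most one joint. This leaves a cycle of $r$ beads whose total pair $(p,q)$ satisfies $3p+q\ge16r$. Its two joins have values $p-16$ and $q$. Hence $\val(H)\ge(3(p-16)+q)/4\ge4r-12$.

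For the second claim we may assume that every ring has just one element. Then $H$ is reduced and has no bead. Take an edge $xy$ with $\deg(x)=3$ and let $X$ be the pole $H-xy$, so that $\val(H)\ge P(X)-16$. The two-source instance $X_{xy}$ is reduced and has no bead, so it is not a necklace. If $\deg(y)=3$, then $P(X)\ge6+6$. If $y$ is a hub, the ring of $X_{xy}$ at $x$ has one block. Then (I4)(ii) or (I4)(iii) applies, and $P(X)\ge8+2$.
\end{proof}

\begin{proof}[Proof of \textup{(I2)}]
We may assume that $H$ is reduced. Suppose that $\val(H)\le2$. By Lemma~\ref{lem:cycle}(b), $H$ is not a $\theta$-graph. Let $S$ be any thread with a head. If its ring had several blocks, they would have smaller rank and contribute at least $4$. So $S$ is removable. Apply Lemma~\ref{lem:weak} to the pole $X=H-S$. It shows that the ends $x,y$ of $S$ are hubs and that $\val(X_\sigma)=4$ for both states.

Fix $S$ and a state $\sigma$ containing $x$. By Lemma~\ref{lem:tools}(d), $X_\sigma$ is reduced. By (I3), it has no hub and at most four branch vertices. So $x,y$ are the only hubs of $H$, and every thread with a head joins them. At least two threads contain heads.

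Two $x$-$y$ threads of equal parity admit two complementary choices of traces that give each of $x,y$ exactly one edge. If $H$ has no other branch vertex, pair its four threads by parity, keeping the headless threads together if there are two. Make such a choice on each pair. No loose component arises, and averaging gives $\val(H)\ge2+2$.

Otherwise there are two more branch vertices $a,b$. They are not joined by two threads, since these would form a reducible cycle. After suppressing vertices of degree $2$, the graph of $X$ is therefore $K_4$, or, up to relabelling, the cycle $xaby$ with $xa$ and $by$ doubled. So $H$ has exactly two $x$-$y$ threads, and they have equal parity. Treat them as before. The other five threads contain two $x$-$y$ paths through $a$ and $b$. Both use the thread $ab$, and together they use each other thread once. Averaging gives $\val(H)\ge2+2+3+3$. Both cases contradict $\val(H)\le2$.
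\end{proof}

\begin{proof}[Proof of \textup{(P3)}]
In the exceptional case of Lemma~\ref{lem:weak}, $V_\sigma(X)=V_{\sigma'}(X)=2$. Connect the ports by a path whose interior consists of one or two heads, making the number of heads even. The resulting instance has rank $\mu$ and value $2$, and it is not a necklace. This contradicts (I2).
\end{proof}

Lemma~\ref{lem:tools} is now available in full at rank $\mu$.

\begin{proof}[Proof of \textup{(I3)}]
Let $u$ be a claw of $H$. By Lemma~\ref{lem:tools}(c), we may assume that the three threads at $u$ have credit $0$. We first record a bound.

\smallskip
$(\ast)$ \emph{Let $X$ be a reduced pole of rank at most $\mu$ with $k(X)=0$, in which a port $u$ is adjacent to two heads. Suppose that $X$ is neither a cycle nor a $\theta$-graph, and that neither state gives a necklace. Then $\crd(X)\ge6$.}

\smallskip
Indeed, both states have $\val\ge4$. Let $u\notin\sigma$. If $X_\sigma$ is reduced, Lemma~\ref{lem:tools}(c) and the light bead $u$ give $\val(X_\sigma)\ge6$. Otherwise a reducible subgraph contains the other port but not $u$, and Lemma~\ref{lem:tools}(d) gives $\val(X_{\sigma'})\ge6$. Either way $\crd(X)\ge5$, which proves $(\ast)$.

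\smallskip\noindent\emph{No thread at $u$ is removable (Case A).}
Take the ring at a neighbour of $u$. Let $X$ be the block containing $u$, and let $z$ be its other attachment. The block is not a cycle, since its arcs would be removable. If $X$ is lone, it has credit at least $4$, and the rest of the ring contributes at least $2$.

Let $z$ be a joint. If $X$ were a $\theta$-graph, it would contain a removable thread of $H$ at $u$: the one ending at $z$ if there is one, and either one otherwise. So it is not. In the marked version of $X$, neither port can lie in a headless block, so Lemma~\ref{lem:neck} excludes necklace states. By $(\ast)$ and (P3), $X$ has mean credit at least $5$. Its string therefore has credit at least $5$.

\smallskip
In the remaining cases, let $S$ be a removable thread from $u$ to $a$, and put $X=H-S$. Since $H$ is not a $\theta$-graph, $X$ is not a cycle.

\smallskip\noindent\emph{Neither state of $X$ gives a necklace (Case B).}
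If $\deg(a)=3$, the hypothesis on $H$ shows that $X$ is not a $\theta$-graph, and $(\ast)$ applies. If $a$ is a hub, the total shifts of the two states are $2$ and $-4$. The beads of $S$ contribute $z$ and $-z$ for some multiple $z$ of $8$. By (I2), $\val(H)\ge\max(6+z,-z)\ge6$.

\smallskip\noindent\emph{Some state of $X$ gives a necklace (Case C).}
Lemma~\ref{lem:neck}$(\alpha)$ holds. So $H$ consists of $u$, its three threads, and a headless $2$-connected graph $Y$ containing their distinct ends $y_1,y_2,y_3$. Give $Y$ a half-edge at each $y_i$. Let $T_i$ be the best value of a join of $Y$ using the two half-edges not at $y_i$, and let $T_0$ be the best value using none.

Each of these four patterns extends uniquely to the threads. The vertex $u$ is uncovered in exactly one extension, and each bead of the threads is covered in two. Therefore
\[
4\,\val(H)\ge T_0+T_1+T_2+T_3+4,\qquad \val(H)\equiv T_i+3\pmod8 .
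\]
By (I2), it suffices to exclude $\val(H)=4$. In that case every $T_i\equiv1\pmod8$.

Activating $y_1$ and keeping $y_2,y_3$ as ports gives a one-source pole. By (P2), $T_2+T_3\ge12-2$. The same holds for the other two pairs, so two of these numbers, say $T_2$ and $T_3$, are at least $9$.

Now delete the half-edge at $y_1$, making $y_1$ a light bead if its degree drops to $2$. This gives a headless pole with $P=T_1+d$ and $Q=T_0+d$, where $d\in\{1,3\}$. Its credit is positive by (P1), and is congruent to $1+d$ modulo $4$. So it is at least $1+d$, which means $T_0+T_1\ge2$. Hence $4\,\val(H)\ge24$, a contradiction.
\end{proof}

\begin{proof}[Proof of \textup{(I4)}]
We begin with (iii). Deleting the thread leaves a pole $X$ that arises from a headless pole $Y$ by marking $u$. By Lemmas~\ref{lem:shift}(b) and~\ref{lem:ring}, $\val(H)\ge P(Y)+\delta$. By (P1) and \eqref{eq:tau}, $P(Y)\ge8$ unless $\tau(Y)=0$. In that case $\val(H)\ge\crd(X)\ge\crd(Y)+4\ge10$.

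For the other claims we may assume that $H$ is reduced, since reduction preserves their hypotheses. Suppose that both sources are heads, or that $v$ is a head and (ii) fails. Then the ring at $v$ has one block, which is one-source, so $\val(H)\ge6$. If both sources are claws and (i) fails, $H$ is a $\theta$-graph with three even threads, and Lemma~\ref{lem:cycle}(b) gives $\val(H)\ge6$.

It remains to prove $\val(H)\ge8$ under (i) or (ii). Under (ii), $v$ lies on no thread at $u$. Call a thread at $u$ \emph{good} if it is removable and contains only one head.

At least two threads are good. If all three are removable, this could fail only if two of them ended at the claw $v$. Removability of the third would then make $H$ a $\theta$-graph, contrary to (i). Suppose instead that a thread at $u$ is not removable. Its ring has a block containing $u$ and a different block containing heads of $v$. The other two threads at $u$ lie in the first block, so each has one head. After deleting either, there is still a cycle through $u$ around the ring, and all remaining heads lie in one block. As $H$ is reduced, both threads are removable.

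Let $S$ be a good thread from $u$ to $a$ with pair $(p,q)$, and put $X=H-S$. By (i) or (ii), $X$ is not a cycle. The beads of $S$ are uncovered in state $\{u\}$ and covered in state $\{a\}$. We regard $X_u$ as a two-source instance by treating the three consecutive heads at $u$ as one. The instance $X_a$ is reduced, and in it $u$ is a light bead between two heads.

\smallskip\noindent\emph{$S$ has no bead and $a$ is a hub (Case A).}
If $X_u$ were a necklace, $v$ would be a head, and Lemma~\ref{lem:neck}$(\alpha)$ would place it on a thread at $u$. So $\val(X_u)\ge6$ by induction, and $\val(H)\ge6+3-1$.

\smallskip\noindent\emph{$S$ has a bead (Case B).}
If $S$ has credit at least $4$, then (P3) and Lemma~\ref{lem:ring} suffice. Otherwise $p\ge6$. If $\deg(a)=3$, Lemma~\ref{lem:tools}(c) gives $\val(H)\ge\val(X_a)+p\ge2+6$.

If $a$ is a hub, then $\val(H)\ge\val(X_a)-4+p$, so we need $\val(X_a)\ge6$. Lemma~\ref{lem:tools}(c) gives this unless $X_a$ is a $\theta$-graph. In that case the thread through $u$ has positive credit. Another thread has exactly two heads, one from $a$ and one from $v$. Lemma~\ref{lem:cycle}(b) applies.

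\smallskip\noindent\emph{Every good thread has no bead and ends at a vertex of degree $3$ (Case C).}
Let the threads $S_1,S_2,S_3$ at $u$ end at $a_1,a_2,a_3$, with $S=S_1$ and $S_2$ good. We have $a_1\ne a_2$, because the graph was simple before activation. The shifts cancel, so $\val(H)\ge\val(X_{a_1})$.

Consider the ring of $X_{a_1}$ at $u$. It is broken, it has the single light bead $u$, and it has a block because $a_2$ is a branch vertex. If no block contains both $a_1$ and a head of $v$, then every lone block and every end of a string is one-source. The value is then at least $2+6$.

Otherwise there is one block $W$, with attachments $a_2,a_3$. Since $H-S_3$ is $W$ together with an ear, $S_3$ is removable. So $S_3$ is good, or it ends at the claw $v$.

Suppose $S_3$ is good. Leaving $u$ uncovered gives $\val(H)\ge\val(W_{a_2a_3})+3+3-2$. By (I2) we are done unless the reduced instance $W_{a_2a_3}$ is a cycle. Then $H$ is a subdivision of $K_4$, and $v$ is a head on the thread between some $a_i$ and $a_j$. With $a_l$ the third vertex, the routes $u\,a_i\,a_l\,a_j\,v$ and $u\,a_j\,a_l\,a_i\,v$ define joins that cover all four branch vertices. Their average value is at least $12$.

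Finally, suppose $a_3=v$, and let $S_3$ have pair $(p_3,q_3)$.
\begin{itemize}[nosep]
\item Let $S_3$ have positive credit. The pole $W$ has three heads, so $\crd(W)\ge4$ by (P3) or Lemma~\ref{lem:cycle}(a). Thus $\val(H)\ge2+2+4$.
\item Let $S_3$ have a bead and credit $0$, so $p_3\ge8$. Leaving $u$ uncovered gives $\val(H)\ge\val(W_{a_2})-2+p_3$. In $W_{a_2}$ the vertex $v$ is a light bead between two heads, so $\val(W_{a_2})\ge2$.
\item Let $S_3$ have no bead. The other state of $X$ gives $\val(H)\ge\val(X_u)$. In $X_u$ the head $u$ lies on a removable thread without beads at the claw $v$. By (iii), $\val(X_u)\ge8$. \qedhere
\end{itemize}
\end{proof}

This completes the proof of Theorem~\ref{thm:values}.

\subsection{Proof of the Main Bound}

We attach the terminals by subdividing and contracting, following the device in~\cite{Hwang}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regard the vertices of degree $2$ in $G$ as light beads. Choose distinct edges $ss'$ and $tt'$. Replace $ss'$ by a path $s\,z_s\,h_s\,s'$, where $z_s$ is a light bead and $h_s$ is a head, and do the same at $t$. The resulting instance $H$ has $n+4$ vertices, and $w(H)=w(G)+12$.

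If $H$ is not a necklace, $\val(H)\ge4$ by (I2). If it is, then $z_s$ and $z_t$ are singles in the ring at $h_s$, and Lemma~\ref{lem:tools}(c) gives $\val(H)\ge4$ again. By Lemma~\ref{lem:walk}, $H$ has a spanning $h_s$-$h_t$ walk of length at most $n+4+w(G)/8$.

Contract $\{s,z_s,h_s\}$ to $s$ and $\{t,z_t,h_t\}$ to $t$. At least two steps of the walk meet $z_s$, and at least two others meet $z_t$. These steps disappear. Hence
\[
\OPT(G,s,t)\le n+\frac{6n_2(G)+3n_3(G)+2n_4(G)}{8}=\frac{5n}{4}+\frac{n_2(G)}{2}+\frac{n_3(G)}{8}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}

The first family is a ternary analogue of the extremal subcubic graphs of~\cite{DKM}. The second places dense pieces on the standard example of a cycle with opposite terminals.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $D_0$ be one vertex, which serves as both of its terminals. Form $D_{i+1}$ from three copies of $D_i$ and two new terminals $s,t$. In each copy, join the first terminal to $s$ and the second to $t$.

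For $i\ge1$ and $L=3^i$, the graph $D_i$ is simple and $2$-connected, with $n_2=L$, $n_3=2$, and $n_4=L-3$. The bound of Theorem~\ref{thm:main} is $3L-1$. The $3L-3$ edges split into pairs, each forming the cut around a copy of some $D_j$ with $j<i$. Such a copy contains neither $s$ nor $t$, so a spanning $s$-$t$ walk crosses its cut at least twice. Thus $\OPT(D_i,s,t)\ge3L-3$.

(b) For $m\ge2$, arrange $2m$ copies of $K_5$ minus an edge in a circle. Connect consecutive copies by single edges at their vertices of degree $3$. The resulting graph $G_m$ is $4$-regular and Hamiltonian, with $n=10m$. Choose $s,t$ in opposite copies.

Consider the multigraph of a spanning $s$-$t$ walk. By parity, on one of the two sides all $m$ connecting edges have even multiplicity. By connectivity, at least $m-1$ of them are used, and each of these gives a cycle of length two. Each of the $m-1$ inner copies on that side carries a nonempty edge multiset with even degrees, and so contains a cycle. A connected multigraph with $2m-2$ edge-disjoint cycles has at least $n-1+2m-2=6n/5-3$ edges.
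\end{proof}

\section{The Held--Karp Gap on $4$-Regular Graphs}\label{sec:gap}

Define
\[
\Gamma_4=\limsup_{n\to\infty}\ \max\frac{\OPT(G,s,t)}{\LP(G,s,t)},
\]
where the maximum is over simple $2$-connected $4$-regular graphs on $n$ vertices and distinct $s,t$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Theorem~\ref{thm:main} and $\LP(G,s,t)\ge n-1$ give $\Gamma_4\le5/4$.

For the lower bound, take a Hamiltonian cycle of $G_m$. At each terminal, put value $1/2$ on the triangle formed by the terminal and its two neighbours on the cycle. Put value $1$ on the other edges of the cycle. Adding $st$ with value $1$ gives two half-integral triangles joined by three disjoint unit paths, in which every cut has value at least $2$. So the original vector is feasible for the path relaxation. Its cost is at most $n$, and Theorem~\ref{thm:lower}(b) gives $\Gamma_4\ge6/5$.

For tours, first let $G$ be $2$-connected, and regard it as a headless instance. If some ring has at least two elements, then $\val(G)\ge-4$ by (I1). Otherwise deleting an edge gives a pole $X$, and $\val(G)\ge P(X)-16\ge-14$ by (P1). Lemma~\ref{lem:walk} gives $\tsp(G)\le5n/4\le\frac54\LP(G)$.

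Now let $G$ be connected with maximal $2$-connected subgraphs $B_1,\dots,B_r$, where $r\ge2$. All degrees are even, so $G$ has no bridge. Each cut vertex lies in two of the $B_i$ and has degree $2$ in both. Hence $\sum_i n_2(B_i)=2(r-1)$. Each $B_i$ is a headless instance with a light bead, so $\val(B_i)\ge-4$ by (I1). Lemma~\ref{lem:walk} yields
\[
\tsp(G)\le\sum_{i=1}^r\Bigl(\frac54|V(B_i)|+\frac{n_2(B_i)}{2}-\frac32\Bigr)\le\frac54\sum_{i=1}^r|V(B_i)| .
\]
The edges of $B_i$ at any one of its vertices form a cut of $G$. So every feasible $x$ has $x(E(B_i))\ge|V(B_i)|$, and the last sum is at most $\LP(G)$.
\end{proof}

\section{Consequences and Open Problems}

The bound $\lfloor5n/4\rfloor$ for prescribed endpoints now holds on simple $2$-connected regular graphs of degree $3$ and of degree $4$. The construction of $G_m$ works in every degree $d\ge3$, with $K_{d+1}$ in place of $K_5$, and gives the asymptotic ratio $1+1/(d+1)$ against the path relaxation. For $d=3$ this matches Hwang's upper bound. So the asymptotic path gap on simple $2$-connected cubic graphs is exactly $5/4$.

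\paragraph*{The Coefficient $6/5$.}
We do not know whether the same construction is extremal for $d=4$. By Theorem~\ref{thm:lower}(a), a linear bound with cost $6/5$ per vertex of degree $4$ would need cost at least $9/5$ per vertex of degree $2$.

\paragraph*{Algorithms and Higher Degrees.}
Our induction compares optimal joins in both states of a pole, so following it literally may take exponential time. A polynomial-time version would give a $5/4$-approximation for graphic TSP on simple connected $4$-regular graphs. It would also be interesting to find explicit fixed-endpoint bounds of this kind in maximum degree $5$ and above.

\end{document}
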